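# Spectral Coverage and the Limits of Tail Certification from Logged Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned distribution over policies can be deployed by drawing one policy and keeping it. The tail loss of that draw must then be certified from logs collected under another policy. Existing PAC-Bayes tail certificates require bounded importance weights for every policy that might be drawn. We determine what coverage is necessary, in contextual bandits with arbitrary action spaces and no outcome model. The answer is a semidefinite quantity $\Gamma_n$. For every logger, posterior and sample size, it equals the minimax error for the tail probability of the drawn policy, up to an absolute constant. Our main result is that the same quantity governs posterior-averaged per-policy Value-at-Risk. On every family of problems, this one number has the same sample-complexity exponent as evaluating the draws individually. The posterior-averaged mean can be arbitrarily easier. We also give a certificate computed from the log alone, and a necessary and sufficient condition for any valid certificate to become tight.

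## 1 Introduction

Measured outcomes such as costs, latencies and failures are usually recorded under an old policy and then used to justify a new one. When rare large losses matter, the justification should be an upper confidence bound on a quantile.

Bourigault [3] studies this problem for a Gibbs posterior $\rho$ over policies. The certified object is the posterior average of the per-policy Value-at-Risk (VaR). The certificate assumes bounded importance weights and scales with their second moment $V_w$. That paper also proposes that quantiles suffer a *coverage cliff* that means do not. Its formal cliff concerns one particular confidence event. Its lower bound concerns a single rarely logged action, where means are equally hard. This leaves open which logs can certify a given posterior, and whether a cliff specific to tails affects every procedure.

The difficulty is nonlinearity. The posterior-averaged mean is the mean of the pooled policy $\bar\pi=\mathbb E_\rho\pi_\theta$, so only $\bar\pi$ needs coverage. Averaged VaR also depends on how the draws differ from one another. We show that covering $\bar\pi$ is insufficient, that covering each draw is unnecessary, and that the right condition lies between the two.

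**Contributions.** (i) We define the spectral coverage modulus $\Gamma_n$ and prove that it is the minimax error for the tail probability of a drawn policy, with absolute constants. (ii) We prove that averaging VaR over the posterior cannot lower the sample-complexity exponent. This holds for each logger and posterior, with no structural assumption on either. (iii) We characterize when valid certificates can become tight if the context distribution is unknown. When they cannot, every certificate overshoots by a fixed amount with constant probability, at every sample size. This can happen even when $\bar\pi$ is the logger itself.

## 2 Tail certification for a Gibbs posterior

A decision is a pair $z=(x,a)$. Contexts have law $P_X$. The known logger $\pi_0$ and a target policy $\pi_\theta$ induce the decision laws
$$\mu=P_X\otimes\pi_0,\qquad \nu_\theta=P_X\otimes\pi_\theta .$$
We write $\nu(f)=\int f\,d\nu$. An *environment* is any conditional law of the loss $Y\in[0,1]$ given $z$. The log consists of $n$ i.i.d. pairs $(Z_i,Y_i)$ with $Z_i\sim\mu$. No overlap is assumed. In this section $P_X$ is known, and Section 3 removes that assumption.

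Let $F_\theta$ be the loss CDF under $\pi_\theta$. For $p\in(0,1)$, put
$$Q_p(\theta)=\inf\{y:F_\theta(y)\ge p\},\qquad \mathcal R_p(\rho)=\mathbb E_{\theta\sim\rho}Q_p(\theta).$$
Fix $m\in(0,1/4]$. Let $\mathcal E_m$ be the class of environments satisfying
$$|F_\theta(y)-p|\ge m\,|y-Q_p(\theta)|\qquad\text{for all }\theta\text{ and }y\in[0,1].$$
This is the two-sided form of the inverse-slope condition in [3].

A *feature map* is a measurable function $v$ from decisions to the unit ball of a Euclidean space of any finite dimension. Write $M_v=\mu(vv^\top)$.

**Definition 1** (Spectral coverage modulus)**.**
$$\Gamma_n=\Gamma_n(\rho)=\sup\Big\{\mathbb E_\rho|\nu_\theta(v)|\;:\;v\text{ is a feature map and }M_v\preceq I/n\Big\}.$$

The constraint says that the whole log carries at most one observation's worth of information about each direction of $v$. The objective measures how strongly a typical draw is exposed to such directions. Constant maps and rescaling give
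$$n^{-1/2}\le\Gamma_n\le1,\qquad \Gamma_N\le\Gamma_n\le\sqrt{N/n}\;\Gamma_N\quad(N\ge n).\tag{1}$$
On a finite decision space, $\Gamma_n$ is the maximum of a concave function of the Gram matrix of $v$ under semidefinite constraints.

Throughout, set
$$\omega(\gamma)=\frac{\gamma}{m}\log_2\frac8\gamma .$$
This function is increasing and concave on $[0,1]$.

**Theorem 1** (The drawn policy)**.** *There is an absolute constant $c>0$ such that the following hold for all $P_X,\pi_0,\rho$ and $n$.*

*(a) For every threshold $y\in[0,1)$, with the supremum over all environments,*
$$c\,\Gamma_n\le\inf_{\widehat F}\sup\;\mathbb E\,\mathbb E_\rho|\widehat F_\theta(y)-F_\theta(y)|\le\Gamma_n .$$

*(b) For quantiles,*
$$c\,p(1-p)\,\Gamma_n\le\inf_{\widehat Q}\sup_{\mathcal E_m}\;\mathbb E\,\mathbb E_\rho|\widehat Q(\theta)-Q_p(\theta)|\le\omega(\Gamma_n).$$

*Proof.* Deferred to Sections C.1 and C.2.

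The upper bounds use a weighted empirical CDF. Its weights may be negative, and they are chosen jointly for the whole posterior.

Theorem 1 concerns a function of $\theta$. Estimating only its average could be far easier, as it is for means. The main theorem limits this saving. Let
$$r_n=\inf_{\widehat R}\sup_{\mathcal E_m}\mathbb E|\widehat R-\mathcal R_p(\rho)|.$$

**Theorem 2** (Posterior-averaged VaR)**.** *For all $P_X,\pi_0,\rho,n$ and every $\eta\in(0,1]$,*
$$\max\Big\{c_p\,\Gamma_{n^2},\;\;c_{p,\eta}\,\big(\Gamma_{\lceil n^{1+\eta}\rceil}\big)^{140/\eta^2}\Big\}\;\le\;r_n\;\le\;\omega(\Gamma_n).$$
*The positive constants depend only on their subscripts.*

*Proof.* The upper bound follows from Theorem 1(b). The lower bounds are deferred to Sections C.3 and C.4.

The first lower bound preserves the accuracy and squares the sample size. The second nearly preserves the sample size and takes a power of the accuracy. Proposition 2 shows that no single bound can preserve both.

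Let $N_\Gamma(\varepsilon)$ be the least $n$ with $\Gamma_n\le\varepsilon$, and $N_{\rm VaR}(\varepsilon)$ the least $n$ with $r_n\le\varepsilon$. Inverting Theorem 2 gives the following.

**Corollary 1** (Equal exponents)**.** *For $\varepsilon,\eta\in(0,1]$,*
$$N_{\rm VaR}(\omega(\varepsilon))\le N_\Gamma(\varepsilon)\le\Big\lceil N_{\rm VaR}\big(c_{p,\eta}\,\varepsilon^{140/\eta^2}\big)^{1+\eta}\Big\rceil .$$
*Hence, for any sequence of problems indexed by a size $K\to\infty$, with $p$ and $m$ fixed,*
$$\sup_{\varepsilon>0}\limsup_K\frac{\log N_{\rm VaR}(\varepsilon)}{\log K}=\sup_{\varepsilon>0}\limsup_K\frac{\log N_\Gamma(\varepsilon)}{\log K}.$$

**From estimates to certificates.** A *certificate* with confidence $1-\delta$ is a statistic $U$ such that $\mathbb P(U\ge\mathcal R_p(\rho))\ge1-\delta$ throughout $\mathcal E_m$. Its *excess* is $(U-\mathcal R_p(\rho))_+$.

An estimator with risk $\varepsilon$ gives the certificate $\widehat R+\varepsilon/\delta$. Conversely, a certificate with confidence $0.9$ and expected excess at most $\varepsilon$ is within $10\varepsilon$ of the truth with probability at least $0.8$. The median of $O(\log(1/\varepsilon))$ independent copies, clipped to $[0,1]$, then has risk at most $11\varepsilon$. So the exponent in Corollary 1 is also the exponent of certification.

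**Learned posteriors.** A posterior learned on half of the log is fixed when we condition on that half. The upper bounds then apply to the other half, with no KL term. By (1), halving the sample increases $\Gamma_n$ by at most a factor $\sqrt2$.

## 3 Coverage cliffs

Now let $P_X$ be unknown, as in [3]. Let $\widehat\Gamma_n$ be the modulus of Definition 1 with $P_X$ replaced by the empirical law of the $n$ logged contexts. It is observable and uses no outcomes. Put $\overline\Gamma_n=\mathbb E\widehat\Gamma_n$.

**Theorem 3** (Certification from the log alone)**.** *The sequence $\overline\Gamma_n$ is nonincreasing, and the following hold.*

*(a) There are estimates $\widehat Q(\theta)$, which do not use $P_X$, such that*
$$U=\mathbb E_\rho\widehat Q(\theta)+3\,\omega(\widehat\Gamma_n)/\delta$$
*is a certificate with confidence $1-\delta$ under every context law. Its expected excess is at most $6\,\omega(\overline\Gamma_n)/\delta$.*

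*(b) Let $U$ be any certificate with confidence $3/4$ under every context law. There is an environment in $\mathcal E_m$, in which the loss is independent of the decision, such that for every $P_X$,*
$$\mathbb P\big(U\ge\mathcal R_p(\rho)+c_p\overline\Gamma_{n^2}\big)\ge c_p .$$
*Here $c_p>0$ depends only on $p$.*

*In particular, for $\delta\le1/4$, certificates whose expected excess at $P_X$ tends to zero throughout $\mathcal E_m$ exist if and only if $\overline\Gamma_\infty:=\lim_n\overline\Gamma_n=0$.*

*Proof.* Deferred to Section C.5.

Part (b) is a coverage cliff that no procedure avoids. In the environment it uses, all policies have the same loss distribution. The log cannot rule out that they differ, and such differences would raise the averaged VaR. For fixed $p$, $m$ and $\delta\le1/4$, the height of the cliff is $\overline\Gamma_\infty$, up to constants and one logarithm.

## 4 Worked regimes

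Let $V_w(\theta)=\mu\big((d\nu_\theta/d\mu)^2\big)$, with $V_w(\theta)=\infty$ if $\nu_\theta\not\ll\mu$.

**Proposition 1** (Comparison with importance weights)**.**

*(a) $\Gamma_n(\delta_{\bar\pi})\le\Gamma_n(\rho)\le\mathbb E_\rho\sqrt{V_w(\theta)/n}$.*

*(b) If $\mathbb E_\rho[\nu_\theta\otimes\nu_\theta]\ll\mu\otimes\mu$, then $\Gamma_n\to0$. This can hold when every $\nu_\theta$ is singular to $\mu$.*

*(c) Suppose $K$ actions are logged uniformly and contexts fall into finitely many groups with probabilities $\lambda_g$. Let $\rho$ assign an independent uniform action to each group. Then*
$$\max\{1/n,\,S_n\}\le\Gamma_n^2\le1/n+S_n,\qquad S_n=\sum_g\min\{\lambda_g^2,\;K\lambda_g/n\}.$$
*This includes $K=\infty$, meaning uniform actions in $[0,1]$.*

*Proof.* Deferred to Section C.6.

At fixed confidence, part (a) recovers the second-moment rate of [3] for a fixed posterior, up to logarithms. Part (b) shows that overlap for individual policies is unnecessary.

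In part (c), every policy has $V_w=K$ and the pooled policy equals the logger, whatever the groups are. The posterior-averaged mean is therefore estimated at rate $n^{-1/2}$ by the sample mean.

The tail behaves differently. With $G$ equal groups, $N_\Gamma(\varepsilon)\le\lceil2/\varepsilon^2\rceil$ when $\varepsilon^2\ge2/G$, whereas $N_\Gamma(\varepsilon)\ge K/\varepsilon^2$ when $\varepsilon^2<1/G$. A constant-factor change in accuracy thus multiplies the cost by order $K$. For $K=\infty$, Theorem 2 gives $r_n\ge c_p/\sqrt G$ for every $n$.

**Proposition 2** (Both losses in Theorem 2 are needed)**.**

*(a) For every $\varepsilon>0$ there is $\eta>0$ such that, for all large $K$, some problem has $\Gamma_K=1$ and $r_n\le\varepsilon$ at $n=\lceil K^{1-\eta}\rceil$.*

*(b) For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, for all large $D$, some problem has $\Gamma_D\ge\gamma/2$ and $r_n\le2\omega(\gamma^2)$ at $n=\lceil C_\gamma\sqrt D\rceil$.*

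*Proof.* Deferred to Section C.7.

By (a), the sample size $n^{1+\eta}$ in Theorem 2 cannot be replaced by $n$. By (b), any general bound $r_n\ge c\,\Gamma_{\lceil n^{1+\eta}\rceil}^{\,a}$ with $\eta<1$ needs $a\ge2$. In particular, the exponent $2$ in $\Gamma_{n^2}$ is optimal.

## 5 Limitations and scope

The results concern one-step decisions with a known logger. The lower bounds are for a fixed posterior, and learned posteriors are handled by sample splitting.

Theorem 2 determines consistency and the sample-complexity exponent. It does not determine $r_n$ up to constants, and the power $140/\eta^2$ is not optimized. We do not claim sharp dependence on $p$, $m$ or $\delta$, and we do not know whether the logarithm in $\omega$ is needed. For infinite action spaces we prove that the weights exist but give no algorithm to find them.

## Supplementary material overview

Section A compares the results with earlier work and credits the techniques. Section B lists the standard tools and the hard loss family. Section C contains all proofs.

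## A Related work

**Off-policy tail bounds.** Importance-weighted CDF bounds appear in [5, 8, 22], and the PAC-Bayes certificate for $\mathcal R_p(\rho)$ is from [3]. The follow-up [4] certifies pooled quantiles and proves matching selection bounds on a rare-action family. These guarantees are stated through the weights or supports of individual policies. Proposition 1(c) shows that such quantities do not determine the cost of certifying $\mathcal R_p(\rho)$.

**Minimax evaluation.** For one policy, the minimax error is studied in [23] and determined for multi-armed bandits in [15]. This corresponds to the point-mass case of Theorem 1(a). For a *given* linear model, the relevant coverage is an inverse-covariance norm of the policy's mean feature [6]. Our modulus takes the worst feature map, shared by all draws. Evaluation without overlap under a kernel model for the outcome is studied in [17].

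**Linear recovery.** Weights that balance worst-case bias against variance appear in [11], and duality between such estimators and lower bounds is developed in [18]. The closest precedent for Theorem 1 is [10]. It proves that semidefinite-designed linear estimators are near-optimal under Gaussian noise, within a factor logarithmic in the problem dimensions. We avoid that factor by adapting Krivine's proof of Grothendieck's inequality [13, 1]. This is what permits infinite action spaces.

**Nonlinear functionals.** Section C.3 uses the second-moment method of [9]. Moment matching gives near-linear lower bounds in models with separate coordinates [14, 19], and hidden parities play a similar role in [20]. A general logger and posterior supply no such coordinates. Section C.4 creates them on the observed sample by tensoring, a device familiar from semidefinite rounding. The estimator in Proposition 2(b) follows the idea of [12].

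## B Formal setup and tools

All spaces are standard Borel, and policies are jointly measurable kernels. Besides the Pinsker, Cantelli and Efron–Stein inequalities, we use four facts.

* **(T1)** [7] Let $\mathcal S$ be compact and convex, and let each $\mathcal L(\cdot,v)$ be convex and lower semicontinuous. Suppose that for all $v_1,v_2$ and $t\in[0,1]$, some $v$ satisfies $\mathcal L(\cdot,v)\ge t\mathcal L(\cdot,v_1)+(1-t)\mathcal L(\cdot,v_2)$. Then $\min_{\mathcal S}\sup_v\mathcal L=\sup_v\min_{\mathcal S}\mathcal L$.
* **(T2)** [2] A $\lambda$-Lipschitz function $\Phi$ of a standard Gaussian vector has $\operatorname{Var}\Phi\le\lambda^2$ and $\mathbb Ee^{\Phi-\mathbb E\Phi}\le e^{\lambda^2/2}$.
* **(T3)** [21, §7.2] Let $G,G'$ be centered Gaussian vectors with covariances $\Sigma,\Sigma'$. For smooth $\Phi$ with bounded derivatives,
$$|\mathbb E\Phi(G)-\mathbb E\Phi(G')|\le\tfrac12\sum_{a,b}|\Sigma_{ab}-\Sigma'_{ab}|\,\|\partial_a\partial_b\Phi\|_\infty.$$
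* **(T4)** [16] The empirical CDF of $n$ i.i.d. variables has expected uniform error at most $\sqrt{\pi/(2n)}$.

**A loss family with a kink.** Put $\alpha=1-p$. For $|t|\le1$, let $\Lambda_t$ have density $2m$ on $(0,p)$, density $m$ on $(p,1)$, and atoms
$$\Lambda_t\{0\}=p(1-2m)-mp\alpha t,\qquad\Lambda_t\{1\}=\alpha(1-m)+mp\alpha t .$$
Since $m\le1/4$, we have $d\Lambda_t/d\Lambda_0=1+t\ell$ with $|\ell|\le1/2$ and $\Lambda_0(\ell)=0$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(\Lambda_t\|\Lambda_{t'})\le(t-t')^2/2.\tag{2}$$

For a measurable $f$ with values in $[-1,1]$, *world $f$* is the environment $Y\mid z\sim\Lambda_{f(z)}$. In this world, policy $\theta$ has loss law $\Lambda_{\nu_\theta(f)}$. Solving for its quantile gives
$$Q_p(\theta)=p+b\,\big(3\nu_\theta(f)+|\nu_\theta(f)|\big),\qquad b=p\alpha/4.\tag{3}$$
The quantile lies in $(0,1)$ and the density is at least $m$, so every world belongs to $\mathcal E_m$. We write $\mathbb P_0$ for the law of the log in world $0$.

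## C Proofs

### C.1 Upper bounds in Theorem 1

*Proof idea.* For one feature map, ridge regression gives good weights. A minimax exchange gives weights that work for all feature maps at once.

Sections C.1 and C.2 use only that the observations are independent and that the laws of the $Z_i$ average to $\mu$.

**Lemma 1.** *There is $s\in L^2(\rho\otimes\mu)$ such that every feature map $v$ satisfies*
$$\mathcal L(s,v):=\mathbb E_\rho\Big[|\nu_\theta(v)-\mu(s_\theta v)|^2+\mu(s_\theta^2)/n\Big]^{1/2}\le\Gamma_n .$$

*Proof.* Let $\mathcal S$ be the ball of radius $\sqrt n$ in $L^2(\rho\otimes\mu)$, with the weak topology. Each $\mathcal L(\cdot,v)$ is convex and $\sqrt2$-Lipschitz in norm, hence weakly lower semicontinuous. By concavity of the square root, the feature map $(\sqrt t\,v_1,\sqrt{1-t}\,v_2)$ verifies the remaining condition of (T1). It therefore suffices to find a suitable $s\in\mathcal S$ for each fixed $v$.

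Put $B=(I+nM_v)^{-1}$ and $s_\theta(z)=n\langle B\nu_\theta(v),v(z)\rangle$. Then $\nu_\theta(v)-\mu(s_\theta v)=B\nu_\theta(v)$. The bracket equals
$$\nu_\theta(v)^\top(B^2+nBM_vB)\,\nu_\theta(v)=|\nu_\theta(B^{1/2}v)|^2\le1 .$$
Thus $s\in\mathcal S$. The feature map $B^{1/2}v$ has second-moment matrix $B^{1/2}M_vB^{1/2}\preceq I/n$, so $\mathcal L(s,v)\le\Gamma_n$. ∎

Define
$$\widehat F_\theta(y)=\frac1n\sum_is_\theta(Z_i)\mathbf 1\{Y_i\le y\}.$$
For a finite partition of $[0,1]$, let $e(Y)$ be the indicator vector of the cell containing $Y$. Then $v(z)=\mathbb E[e(Y)\mid z]$ is a feature map, and $\nu_\theta(v)$ lists the cell probabilities under $\pi_\theta$. The estimator $n^{-1}\sum_is_\theta(Z_i)e(Y_i)$ has mean $\mu(s_\theta v)$ and total variance at most $\mu(s_\theta^2)/n$. By Lemma 1, its expected Euclidean error, averaged over $\rho$, is at most $\Gamma_n$. A two-cell partition proves the upper bound in (a).

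For (b), use the grid $\mathcal Y=\{j2^{-J}:0<j<2^J\}$. Each interval $[0,y]$ with $y\in\mathcal Y$ is a disjoint union of at most one cell from each of the $J$ dyadic partitions. This is the Rademacher–Menshov decomposition, and it gives
$$\mathbb E\,\mathbb E_\rho\max_{y\in\mathcal Y}|\widehat F_\theta(y)-F_\theta(y)|\le J\Gamma_n.\tag{4}$$

For $H:\mathcal Y\to\mathbb R$, let $\operatorname{cr}(H)$ be the first grid point where $H\ge p$, or $1$ if there is none. On $\mathcal E_m$,
$$|\operatorname{cr}(H)-Q_p(\theta)|\le2^{-J}+\max_{\mathcal Y}|H-F_\theta|/m.\tag{5}$$
Indeed, if $y=\operatorname{cr}(H)<Q_p(\theta)$, then $F_\theta(y)<p\le H(y)$. If $y=\operatorname{cr}(H)-2^{-J}>Q_p(\theta)$, then $H(y)<p\le F_\theta(y)$. In either case the slope condition at $y$ gives (5).

Take $\widehat Q(\theta)=\operatorname{cr}(\widehat F_\theta)$ and $J=\lceil\log_2(2/\Gamma_n)\rceil$. By (4) and (5), the error is at most $(J+1)\Gamma_n/m\le\omega(\Gamma_n)$. ∎

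### C.2 Lower bounds in Theorem 1

*Proof idea.* We turn a nearly optimal feature map into a bounded random world. For each policy, a reflection of the underlying Gaussian vector changes that policy's risk while barely changing the log.

For a feature map $w$ and a standard Gaussian vector $\xi$, define
$$g_\xi(z)=e^{(|w(z)|^2-1)/2}\sin\langle\xi,w(z)\rangle.\tag{6}$$
Then $|g_\xi|\le1$, $g_{-\xi}=-g_\xi$, and
$$|g_\xi(z)-g_{\xi'}(z)|\le|\langle\xi-\xi',w(z)\rangle|.\tag{7}$$
Let $h(t)=t\,\mathbf 1\{|t|\le1\}$.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. For every $N$ there are a feature map $w$ with $M_w\preceq I/N$ and measurable unit vectors $u_\theta$ such that*
$$\mathbb E_\rho\mathbb E_\xi\big[h(\langle\xi,u_\theta\rangle)\,\nu_\theta(g_\xi)\big]\ge c_0\Gamma_N .$$

*Proof.* For a unit vector $u$, integrating out the part of $\xi$ orthogonal to $u$ gives
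$$\mathbb E_\xi[h(\langle\xi,u\rangle)g_\xi(z)]=\varphi(\langle u,w(z)\rangle),\qquad\varphi(t)=e^{(t^2-1)/2}\,\mathbb E[h(G)\sin tG],$$
where $G\sim N(0,1)$. The function $\varphi$ is entire, with $\varphi(0)=0$ and $\varphi'(0)>0$, so it has an analytic inverse near $0$. For a small absolute $c>0$, there are therefore coefficients $b_j$ with
$$\sum_{j\ge1}|b_j|\le1,\qquad\varphi\Big(\sum_{j\ge1}b_jt^j\Big)=ct\quad(|t|\le1).$$

Choose $v$ with $M_v\preceq I/N$ and $\mathbb E_\rho|\nu_\theta(v)|\ge\Gamma_N/2$. Let $e_\theta$ be a unit vector in the direction of $\nu_\theta(v)$. For an integer $R$, set
$$w=\Big(\bigoplus_{j\le R}\sqrt{|b_j|}\,v^{\otimes j},\;0\Big),\qquad u_\theta=\Big(\bigoplus_{j\le R}\operatorname{sign}(b_j)\sqrt{|b_j|}\,e_\theta^{\otimes j},\;\sqrt{1-\textstyle\sum_{j\le R}|b_j|}\Big).$$
Then $|w|\le1=|u_\theta|$. As $R\to\infty$, $\varphi(\langle u_\theta,w(z)\rangle)\to c\langle e_\theta,v(z)\rangle$ uniformly. For large $R$ the claimed inequality holds with $c_0=c/3$.

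It remains to bound $M_w$. View a tensor $y_j$ of order $j$ as a matrix $T_j$ acting on one tensor factor. Then $|\langle y_j,v^{\otimes j}\rangle|\le|T_jv|$ and $\mu(|T_jv|^2)\le|y_j|^2/N$. The Minkowski and Cauchy–Schwarz inequalities give
$$\|\langle y,w\rangle\|_{L^2(\mu)}\le\sum_j\sqrt{|b_j|}\,|y_j|/\sqrt N\le|y|/\sqrt N.\qquad∎$$

Apply Lemma 2 with $N=4n$. Fix $\theta$ and an estimator, and let $\mathrm{err}(\xi)$ be its expected error for $Q_p(\theta)$ in world $g_\xi$. Put $\xi'=\xi-2\langle\xi,u_\theta\rangle u_\theta$.

If $|\langle\xi,u_\theta\rangle|\le1$, then $|\xi-\xi'|\le2$. By (2) and (7), the two logs have KL divergence at most $2n/N=1/2$, and hence total variation at most $1/2$. By (3), the two quantiles differ by at least $2b|\nu_\theta(g_\xi-g_{\xi'})|$. The sum of the two errors is at least half of this difference. Since $|h|\le1$ and $h$ vanishes outside $[-1,1]$, every $\xi$ satisfies
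$$\mathrm{err}(\xi)+\mathrm{err}(\xi')\ge b\,h(\langle\xi,u_\theta\rangle)\,\nu_\theta(g_\xi-g_{\xi'}).$$
The reflection preserves the Gaussian law and reverses the sign of $h$. Averaging over $\xi$ and $\theta$, and using (1), gives
$$\mathbb E_\xi\mathbb E_\rho\,\mathrm{err}(\xi)\ge bc_0\Gamma_{4n}\ge bc_0\Gamma_n/2.$$
This proves (b).

For (a), replace $\Lambda_t$ by $\mathrm{Bernoulli}(1/2+t/4)$. It also satisfies (2), and the separation factor $2b$ becomes $1/4$. ∎

### C.3 The first lower bound in Theorem 2

*Proof idea.* With $N=n^2$, the random world of Lemma 2 cannot be reliably distinguished from world $0$. The kink in (3) turns its fluctuations into an increase in averaged VaR.

**Lemma 3.** *There is $c=c(p)>0$ such that every problem admits a prior $\Pi$ on worlds with two properties:*

*(i) $\mathcal R_p(\rho)\ge p+c\,\Gamma_{n^2}$ holds $\Pi$-almost surely;*

*(ii) $\mathbb P_0(E)\ge c\,\mathbb P_\Pi(E)^2$ for every event $E$ of the log.*

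*Proof.* Apply Lemma 2 with $N=n^2$. Let $\Phi(\xi)=\mathcal R_p(\rho)-p$, evaluated in world $g_\xi$. Since $g_\xi$ is odd in $\xi$, equation (3) gives
$$\mathbb E\Phi=b\,\mathbb E_\rho\mathbb E_\xi|\nu_\theta(g_\xi)|\ge bc_0\Gamma_N.$$
For any unit vector $e$, the scalar map $|\langle e,w\rangle|$ is admissible for $\Gamma_N$. So $\mathbb E_\rho\nu_\theta(|\langle e,w\rangle|)\le\Gamma_N$, and (3) and (7) show that $\Phi$ is $4b\Gamma_N$-Lipschitz. By (T2) and Cantelli's inequality,
$$\mathbb P(\Phi\ge bc_0\Gamma_N/2)\ge c_1:=c_0^2/(64+c_0^2).$$
Let $\Pi$ be the law of $g_\xi$ conditioned on this event. This gives (i).

The likelihood ratio of world $g_\xi$ to world $0$ is $W_\xi=\prod_i(1+g_\xi(Z_i)\ell(Y_i))$. With $\sigma^2=\Lambda_0(\ell^2)\le1/4$ and an independent copy $\xi'$,
$$\mathbb E_0(\mathbb E_\xi W_\xi)^2=\mathbb E\big(1+\sigma^2\mu(g_\xi g_{\xi'})\big)^n\le\mathbb Ee^{n\sigma^2\mu(g_\xi g_{\xi'})}\le e^{n^2\sigma^4/(2N)}\le2 .$$
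Here we used (T2): given $\xi'$, the function $\xi\mapsto\mu(g_\xi g_{\xi'})$ is centered and $N^{-1/2}$-Lipschitz. Cauchy–Schwarz now gives $\mathbb P_\Pi(E)\le c_1^{-1}\sqrt{2\mathbb P_0(E)}$, which is (ii). ∎

Suppose $\widehat R$ has worst-case risk $r$. Then $U=\widehat R+2r$ is at least $\mathcal R_p(\rho)$ with probability at least $1/2$ in every world. Lemma 3 gives $\mathbb P_0(U\ge p+c\Gamma_{n^2})\ge c/4$. Therefore
$$3r\ge\mathbb E_0(U-p)_+\ge c^2\Gamma_{n^2}/4.\qquad∎$$

### C.4 The second lower bound in Theorem 2

*Proof idea.* We hide a sign in a parity of $k$ random functions, so that no set of fewer than $k$ observations reveals it. A tensor power of the feature map splits the sample into nearly independent clusters of fewer than $k$ points. The sign still affects the $k$-th moment of the policy risks. This effect survives the tensor power by Jensen's inequality, because policies are probability measures.

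Set
$$N=\lceil n^{1+\eta}\rceil,\qquad q=\lceil4/\eta\rceil,\qquad k=q+1,\qquad L=2\lceil6/\eta\rceil .$$
Then $2Lq\le140/\eta^2$. Choose $v$ with $M_v\preceq I/N$ and $\gamma:=\mathbb E_\rho|\nu_\theta(v)|\ge\Gamma_N/2$. Write $\kappa(z,z')=\langle v(z),v(z')\rangle$.

**Step 1: a hidden parity.** Let $g_1,\dots,g_q$ be independent copies of (6) with $w=v^{\otimes L}$, built from Gaussian vectors $\xi_1,\dots,\xi_q$. The product formula for sines, and the fact that $L$ is even, give
$$C(z,z'):=\mathbb E\,g_1(z)g_1(z')=e^{-1}\sinh\big(\kappa(z,z')^L\big)\ge e^{-1}\kappa(z,z')^L\ge0 .$$
Define
$$g_0=g_1\cdots g_q,\qquad f_\pm=\frac{g_1+\dots+g_q\pm g_0}{2k}\in[-\tfrac12,\tfrac12].$$

Expand a moment $\mathbb E\prod_{i\le d}f_\pm(z_i)$ into monomials. In a given monomial, let $d_j$ count the factors $g_j$, for $0\le j\le q$. For $j\ge1$, replacing $\xi_j$ by $-\xi_j$ multiplies the monomial by $(-1)^{d_j+d_0}$. Its expectation therefore vanishes unless $d_0,\dots,d_q$ all have the same parity.

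The choice of sign in $f_\pm$ matters only when $d_0$ is odd. In that case all $k$ counts must be odd, so $d\ge k$. Hence
$$\mathbb E\prod_{i\le d}f_+(z_i)=\mathbb E\prod_{i\le d}f_-(z_i)\qquad\text{for all }d<k\text{ and all }z_1,\dots,z_d.\tag{8}$$

**Step 2: the sign changes averaged VaR.** Let $T_\pm=\nu_\theta(f_\pm)$, with $\theta\sim\rho$ independent of $f_\pm$. At order $d=k$, only the $k!$ monomials with every $d_j=1$ distinguish the two signs. Thus
$$\Delta:=\mathbb ET_+^k-\mathbb ET_-^k=\frac{2\,k!}{(2k)^k}\;\mathbb E\prod_{j=0}^q\nu_\theta(g_j).$$
By independence of $g_1,\dots,g_q$ and two applications of Jensen's inequality,
$$\mathbb E\prod_{j=0}^q\nu_\theta(g_j)=\mathbb E_\rho\!\int\!\Big(\int C(z,z')\,\nu_\theta(dz')\Big)^q\nu_\theta(dz)\ge e^{-q}\Big(\mathbb E_\rho\!\iint\kappa\,d\nu_\theta\,d\nu_\theta\Big)^{Lq}.$$
The last bracket equals $\mathbb E_\rho|\nu_\theta(v)|^2\ge\gamma^2$. Therefore
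$$\Delta\ge c_\eta\,\Gamma_N^{140/\eta^2}.\tag{9}$$

On $[-\frac12,\frac12]$, the function $x^k$ differs by an affine function from
$$\int_{-1/2}^{1/2}\tfrac12k(k-1)\,t^{k-2}\,|x-t|\,dt.$$
The weight in this integral has total absolute mass $k2^{1-k}\le1$. Since $\mathbb ET_+=\mathbb ET_-$, some $t\in[-\frac12,\frac12]$ satisfies
$$\big|\,\mathbb E|T_+-t|-\mathbb E|T_--t|\,\big|\ge\Delta .$$
Let $\Pi_\pm$ be the laws of the worlds $f_\pm-t$. By (3), the two prior means of $\mathcal R_p(\rho)$ differ by at least $b\Delta$.

**Step 3: the sample splits into small clusters.** Join distinct observations $i,i'$ by an edge when $|\kappa(Z_i,Z_{i'})|>n^{-\eta/4}$. For every $z$,
$$\mu\big(\kappa(z,\cdot)^2\big)=v(z)^\top M_vv(z)\le1/N.$$
Given one endpoint, an edge therefore has probability at most $n^{-1-\eta/2}$. Integrating out leaves one at a time, a fixed tree on $k$ vertices is present with probability at most $n^{-(1+\eta/2)q}$. There are $\binom nkk^{k-2}\le(en)^k$ such trees. Hence
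$$\mathbb P(\text{some component has at least }k\text{ vertices})\le e^kn^{1-\eta q/2}\le e^k/n.\tag{10}$$

**Step 4: small clusters hide the sign.** Fix $Z_1,\dots,Z_n$ with all components smaller than $k$. Let $G_{ji}=\langle\xi_j,w(Z_i)\rangle$. Let $G'$ have the same law as $G$ on each component, with different components independent. The two covariances differ only in entries $((j,i),(j,i'))$ with $i,i'$ in different components. Each such difference is at most $n^{-\eta L/4}\le n^{-3}$.

For a function $\psi$ of the outcomes with values in $[0,1]$, put
$$\Phi_\pm(G)=\int\psi(y)\prod_{i}\big(1+(f_\pm(Z_i)-t)\,\ell(y_i)\big)\,\Lambda_0^{\otimes n}(dy).$$
The value $f_\pm(Z_i)$ depends only on column $i$ of $G$, and its partial derivatives are at most $1/k$ in absolute value. Each factor in the product is a probability density. So $|\partial_{ji}\partial_{ji'}\Phi_\pm|\le k^{-2}$ for $i\ne i'$, and (T3) gives
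$$|\mathbb E\Phi_\pm(G)-\mathbb E\Phi_\pm(G')|\le\tfrac12\,qn^2\cdot n^{-3}k^{-2}\le1/n .$$

Under $G'$, the expected product factors over components. Each factor involves only moments of $f_\pm$ of order below $k$. By (8), $\mathbb E\Phi_+(G')=\mathbb E\Phi_-(G')$. Together with (10), this yields
$$\mathrm{TV}(\mathbb P_{\Pi_+},\mathbb P_{\Pi_-})\le(e^k+2)/n .$$

**Step 5: conclusion.** An estimator may be clipped to $[0,1]$. Its means under the two priors then differ by at most this total variation. Step 2 gives
$$b\Delta\le2r_n+(e^k+2)/n.$$
Section C.3 and (1) give $r_n\ge c_p/n$. The right side is therefore at most $C_{p,\eta}\,r_n$, and (9) completes the proof. ∎

### C.5 Proof of Theorem 3

*Proof idea.* For the upper bound, we condition on the contexts. For the lower bound, a valid certificate must also work when contexts come from a hidden pool of $n^2$ points. With probability at least $1/2$, sampling from that pool looks like sampling from $P_X$.

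**The empirical modulus.** Given $x_1,\dots,x_N$, consider the *indexed problem*, whose context is a uniform index $i\in\{1,\dots,N\}$. Its modulus at sample size $N$ is $\Psi/N$, where
$$\Psi=\sup\Big\{\mathbb E_\rho\Big|\sum_i\pi_\theta(v_i\mid x_i)\Big|\;:\;|v_i|\le1,\ \sum_i\pi_0(v_iv_i^\top\mid x_i)\preceq I\Big\}.$$
Averaging the $v_i$ over equal contexts preserves both feasibility and the objective. Hence $\Psi=N\widehat\Gamma_N$.

Let $\Psi_{-i}$ be the value with index $i$ deleted. Setting $v_i=0$ and using the triangle inequality gives
$$\Psi_{-i}\le\Psi\le\Psi_{-i}+1,\qquad(N-1)\Psi\le\sum_i\Psi_{-i}.$$
The second inequality implies $\overline\Gamma_N\le\overline\Gamma_{N-1}$. The first, with Efron–Stein, implies $\operatorname{Var}\Psi\le N/4$. Since $\Psi\ge\sqrt N$, Cantelli's inequality gives
$$\mathbb P\big(\widehat\Gamma_N\ge\overline\Gamma_N/2\big)\ge1/2.\tag{11}$$

The suprema over feature maps can be restricted to a fixed countable family of simple functions. So can the choice of $s$ in Lemma 1, at the cost of a factor $2$. All objects below are therefore measurable in the contexts.

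**Part (a).** Condition on the $n$ contexts and apply Section C.1 to the indexed problem, with $J=\lceil\log_2(2/\widehat\Gamma_n)\rceil$. Let $F^{\rm in}_\theta$ be the loss CDF in that problem. By (4), the conditional expectation of $\mathbb E_\rho\max_{\mathcal Y}|\widehat F_\theta-F_\theta^{\rm in}|$ is at most $2J\widehat\Gamma_n$.

The function $F_\theta^{\rm in}$ is the conditional expectation, given the contexts, of the empirical CDF of $n$ on-policy losses. Jensen's inequality and (T4) give $\mathbb E\|F_\theta^{\rm in}-F_\theta\|_\infty\le\sqrt{\pi/(2n)}$.

Now use (5), the bound $\omega(\widehat\Gamma_n)\ge3/(m\sqrt n)$, and concavity of $\omega$. They give
$$\mathbb E\,\frac{\mathbb E_\rho|\widehat Q-Q_p|}{\omega(\widehat\Gamma_n)}\le3,\qquad\mathbb E\,\mathbb E_\rho|\widehat Q-Q_p|\le3\,\omega(\overline\Gamma_n).$$
The first bound and Markov's inequality prove validity. The second bounds the expected excess by $(3+3/\delta)\,\omega(\overline\Gamma_n)$.

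**Part (b).** Draw a pool of $N=n^2$ independent contexts from $P_X$. Apply Lemma 3 to its indexed problem, with $n$ i.i.d. indices.

Each indexed world induces an ordinary world on the pool, by averaging over equal contexts. Since $\Lambda_t$ is affine in $t$, this preserves the law of the observed log and the value of $\mathcal R_p(\rho)$. So $U$ is valid in each indexed world.

Let $E$ be the event that $U\ge p+c\widehat\Gamma_N$ and that the sampled indices are distinct. A repeated index has probability below $1/2$. Hence $\mathbb P_\Pi(E)\ge1/4$, and Lemma 3 gives $\mathbb P_0(E)\ge c/16$. Averaging over the pool and using (11),
$$\mathbb P_0\big(U\ge p+c\overline\Gamma_N/2,\ \text{indices distinct}\big)\ge c/32 .$$
Given distinct indices, and with the pool averaged out, the log is an i.i.d. sample from $P_X$ in world $0$. There $\mathcal R_p(\rho)=p$, which proves (b). The final equivalence follows from (a), (b) and monotonicity of $\overline\Gamma_n$. ∎

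### C.6 Proof of Proposition 1

*Proof idea.* Each upper bound is a second-moment estimate for an admissible feature map.

Let $M_v\preceq I/n$.

(a) The first inequality is Jensen's. For the second, Cauchy–Schwarz gives $\nu_\theta(\langle e,v\rangle)\le\sqrt{V_w(\theta)/n}$ for every unit vector $e$.

(b) Let $d$ be the density of $\mathbb E_\rho[\nu_\theta\otimes\nu_\theta]$ with respect to $\mu^{\otimes2}$. The kernel $\kappa(z,z')=\langle v(z),v(z')\rangle$ has $|\kappa|\le1$ and $\mu^{\otimes2}(\kappa^2)\le1/n$. For every $T>0$,
$$\mathbb E_\rho|\nu_\theta(v)|^2=\mu^{\otimes2}(\kappa d)\le T/\sqrt n+\mu^{\otimes2}(d\,\mathbf 1\{d>T\}).$$
Let $n\to\infty$ and then $T\to\infty$.

For an example, take uniform contexts in $[0,1]$ and uniform logging on $\mathbb R/\mathbb Z$. Let policy $\theta$ play $\theta_1+\theta_2x \bmod 1$, with $\theta$ uniform on $[0,1]^2$. Each $\nu_\theta$ is singular to $\mu$. At two distinct contexts, however, the pair of actions has a joint density.

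(c) Let $v_g(a)$ be the average of $v(x,a)$ over group $g$, and put $M_g=\mathbb E_a[v_g(a)v_g(a)^\top]$. By independence across groups,
$$\mathbb E_\rho|\nu_\theta(v)|^2\le|\mu(v)|^2+\sum_g\lambda_g^2\operatorname{tr}M_g .$$
We have $|\mu(v)|^2\le1/n$. Each $M_g$ has trace at most $1$ and rank at most $K$, and $\lambda_gM_g\preceq M_v\preceq I/n$. This gives the upper bound.

For the lower bound, take orthonormal vectors $e_{g,a}$ and set
$$v(x,a)=\min\big\{1,\sqrt{K/(n\lambda_g)}\big\}\,e_{g,a}\qquad\text{for }x\text{ in group }g.$$
This map is admissible, and $|\nu_\theta(v)|^2=S_n$ for every $\theta$. Combine this with (1). For $K=\infty$, apply the same construction to $n$ equal bins of actions. ∎

### C.7 Proof of Proposition 2

*Proof idea.* In both examples, a few moments determine the distribution of policy risks approximately. U-statistics estimate these moments before individual policies can be evaluated.

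(a) Use Proposition 1(c) with a single context, so $\Gamma_K=1$. Here
$$\mathcal R_p(\rho)=\int_0^1\frac1K\sum_a\mathbf 1\{F_a(y)<p\}\,dy.$$
Choose a polynomial $\phi:[0,1]\to[0,1]$ that is within $\varepsilon/4$ of $\mathbf 1\{t<p\}$ whenever $|t-p|\ge m\varepsilon/4$. By the slope condition, replacing the indicator by $\phi$ costs at most $3\varepsilon/4$.

The moment $K^{-1}\sum_aF_a(y)^j$ is the mean of the U-statistic with kernel
$$K^{j-1}\,\mathbf 1\{A_1=\dots=A_j\}\prod_{i\le j}\mathbf 1\{Y_i\le y\}.$$
The conditional mean of this kernel given $l$ observations has second moment at most $K^{l-1}$. So the U-statistic has variance at most $C_j\sum_{l=1}^jK^{l-1}/n^l$. This tends to zero for all $j\le\deg\phi$ when $n=\lceil K^{1-\eta}\rceil$ and $\eta<1/\deg\phi$.

(b) Use one context and actions in $\mathbb R^D$. Let $\pi_0=\rho=N(0,I)$ and $\pi_\theta=N(\gamma\theta,(1-\gamma^2)I)$. The map $v(a)=a/|a|$ has $M_v=I/D$. With $\theta\sim\rho$ and $A\sim\pi_\theta$, the law of large numbers gives
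$$\Gamma_D\ge\mathbb E\big\langle\theta/|\theta|,\,A/|A|\big\rangle\to\gamma\qquad(D\to\infty).$$

The map $v\mapsto\nu_\theta(v)$ multiplies the degree-$j$ Hermite component by $\gamma^j$. For any feature map, the components of degree at least two therefore contribute at most $\gamma^2$ in $L^2(\rho)$. Put
$$\beta_y=\mathbb E_{\pi_0}[A\,\mathbf 1\{Y\le y\}],\qquad H_\theta(y)=\mathbb P_{\pi_0}(Y\le y)+\gamma\langle\beta_y,\theta\rangle .$$
Take $J=\lceil\log_2(2/\gamma^2)\rceil$. The argument for (4) gives $\mathbb E_\rho\max_{\mathcal Y}|H_\theta-F_\theta|\le J\gamma^2$.

Under $\rho$, the vector $H_\theta$ is Gaussian of dimension $2^J-1$, with covariance entries $\gamma^2\langle\beta_y,\beta_{y'}\rangle$. Its mean is estimated by the empirical CDF. Each inner product is the mean of a U-statistic with kernel $\langle A_1,A_2\rangle\mathbf 1\{Y_1\le y,\,Y_2\le y'\}$. Since $|\beta_y|\le1$, this U-statistic has variance $O(1/n+D/n^2)$.

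Project the estimated covariance onto the positive semidefinite cone. The dimension depends only on $\gamma$, and the matrix square root is $\frac12$-Hölder. For $n\ge C_\gamma\sqrt D$, the fitted Gaussian vector $\widetilde H$ can therefore be coupled to $H_\theta$ with expected maximum error at most $\gamma^2$. Output the mean of $\operatorname{cr}(\widetilde H)$ under the fitted law. By (5), its risk is at most $2^{-J}+(J+1)\gamma^2/m\le2\omega(\gamma^2)$. ∎
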